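# Normal Distributions on Palm Tree Space: A Central Limit Theorem and Likelihood Theory at Every Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Parametric statistics in Euclidean space rests on the normal family, which is both the limit in the central limit theorem and a regular statistical model. Phylogenetic tree space is singular at every unresolved tree, so neither property carries over automatically. In this work, we construct a family with both properties on palm tree space, the tropical geometric space of unrooted trees with a fixed number $N\ge4$ of leaves. The family is indexed by a tree, which is exactly its mean, and a positive definite matrix $\Sigma$. We show that tree-valued martingales with small steps and covariance rate at most $\Sigma$ have limiting total variance at most $2N-4$ in the Mahalanobis norm. They converge to our distribution precisely when this bound is attained. For known $\Sigma$, we then prove that the family is differentiable in quadratic mean at every tree, whatever its polytomies. The maximum likelihood estimator over a compact neighborhood of the true tree converges at the square-root rate, and it is fully resolved with probability tending to one. In contrast, for $N\ge5$ the Brownian kernels of BHV space are not differentiable in quadratic mean at the star tree.

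**Keywords:** balancing condition; BHV tree space; central limit theorem; local asymptotic normality; palm tree space; tropical geometry.

## 1 Introduction

Phylogenetic studies routinely produce samples of trees. Statistical methods for such samples have mostly been developed in the *BHV space* of Billera, Holmes, and Vogtmann (2001). Fréchet means in this space satisfy limit theorems, but they can stick to unresolved trees (Hotz et al., 2013; Barden et al., 2018). Monod, Lin, Yoshida, and Kang (2018) proposed *palm tree space* as an alternative setting, in which a tree is its vector of pairwise distances modulo constants. They established its basic analytic properties and asked for parametric distributions on it that would support classical arguments based on the central limit theorem.

Several candidates for a normal distribution of trees have been studied. Tran (2018) surveys competing notions of a tropical Gaussian, and Aliatimis et al. (2024) use a Laplace distribution on the ambient tropical projective torus. The work closest to ours is that of Nye (2020), who constructed Brownian motion on BHV space. He proved convergence for a random walk that chooses uniformly among the orthants at each boundary. Woodman and Nye (2025) fit the resulting kernels to data and prove Bayesian consistency. For four leaves, Nye and White (2014) found that maximum likelihood avoids the stickiness of the Fréchet mean. These results leave open whether some distribution of trees is a universal limit, and whether classical likelihood theory can hold at arbitrary unresolved trees.

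In this paper, we answer both questions for every fixed $N\ge4$ with one family, the *palm normal distributions*.

1. **Central limit theorem.** Under a Lindeberg condition and an upper bound on conditional covariances, a tree-valued martingale has a palm normal limit if and only if its total variance is asymptotically maximal (Theorem 8). No rule for changing topology is assumed. In particular, accumulating i.i.d. centered perturbations of a tree, with unbiased rounding back to tree space, gives a limit that depends on the perturbations only through their covariance (Theorem 10).
2. **Likelihood theory at every tree.** With the matrix parameter known, the family is differentiable in quadratic mean at every tree, and its score is linear in the displacement of pairwise distances (Theorem 13). Maximum likelihood over a compact neighborhood of the true tree has a projected Gaussian limit and does not stick (Theorem 14). The BHV kernels fail to be regular in this sense for $N\ge5$, with a Hölder exponent below $3/\sqrt N$ (Proposition 15).

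Both results come from the balancing condition of tropical geometry. The second also requires a Liouville theorem for the tangent cones of palm tree space (Theorem 12).

Section 2 gives the geometric and analytic background. Section 3 constructs the family and proves the central limit theorem. Section 4 develops the likelihood theory and compares the two tree spaces. Section 5 discusses implications and limitations.

## 2 Background and Motivation

### 2.1 Defining Palm Tree Space

Fix $N\ge4$, and put $n=\binom N2$, $V=\mathbb R^n/\mathbb R\mathbf 1$, and $d=2N-4$. A *split* is a bipartition of the leaves, named by either of its parts $A$. It is *internal* if both parts have at least two leaves. Let $\delta_A\in V$ have entry $1$ at the pairs separated by $A$ and $0$ elsewhere. A *topology* $\tau$ is the set of internal splits of a tree. Set
$$
L_\emptyset=\operatorname{span}\{\delta_{\{1\}},\dots,\delta_{\{N\}}\},\qquad \mathcal C_\tau=L_\emptyset+\sum_{A\in\tau}\mathbb R_{\ge0}\,\delta_A,\qquad L_\tau=\operatorname{span}\mathcal C_\tau .
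$$
Palm tree space is $\mathcal P=\bigcup_\tau\mathcal C_\tau$. External edge lengths are unconstrained, because adding a multiple of $\mathbf 1$ lengthens all external edges. Thus $\mathcal P$ has no boundary. The tropical metric $d_{\rm tr}(x,y)=\max(x-y)-\min(x-y)$ comes from a norm on $V$, so it induces the usual topology.

The cones are simplicial modulo $L_\emptyset$ and meet along common faces (Speyer and Sturmfels, 2004). Binary topologies give cones of dimension $d$. The *codimension* of $\tau$ is $N-3-|\tau|$. A *wall* is a topology of codimension one, and $S$ denotes the union of the cones of codimension at least two. The tangent cone at a tree of topology $\tau$, and its span, are
$$
T_\tau=\bigcup_{\sigma\supseteq\tau}(L_\tau+\mathcal C_\sigma),\qquad W_\tau=\operatorname{span}T_\tau .
$$

Identify $V$ with the vectors of coordinate sum zero and fix a positive definite $\Sigma$ on $V$. Norms, gradients, and projections refer to the Mahalanobis inner product $\langle x,y\rangle=x^\top\Sigma^{-1}y$, in which $\Sigma$ becomes the identity. The projection $\Pi_\tau$ onto $L_\tau$ is generalized least squares fitting on $\tau$. For a binary tree $x$ of topology $\sigma$, write $\Pi(x)=\Pi_\sigma$. Constants $c,C>0$ may depend on $N$ and $\Sigma$.

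The length of an internal split $A$ in $x\in\mathcal P$, taken to be zero if $A$ is absent, is
$$
\ell_A(x)=\tfrac12\min\,(x_{ij}+x_{i'j'}-x_{ii'}-x_{jj'})_+,
$$
where $i\ne i'$ lie in $A$ and $j\neq j'$ lie outside $A$ (Buneman, 1971). So $\ell_A$ is Lipschitz on $\mathcal P$ and linear on each cone. This gives the first two of the following facts.

- **(P1)** If $x$ has topology $\tau$ and all its internal edges have length at least $\ell$, then $\mathcal P$ coincides with $T_\tau=x+T_\tau$ within distance $c\ell$ of $x$.
- **(P2)** Any $x,x'\in\mathcal P$ are joined in $\mathcal P$ by a path of length at most $C|x-x'|$: contract the edges of $x$ absent from $x'$, then follow a line segment.
- **(P3)** The binary topologies containing $\tau$ are connected through walls containing $\tau$. This is connectivity under nearest neighbor interchanges (Robinson, 1971), applied at each vertex of $\tau$.

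### 2.2 The Balancing Condition

A wall has one vertex of degree four, whose branches partition the leaves into $A_1,\dots,A_4$. Comparing entries gives
$$
\delta_{A_1\cup A_2}+\delta_{A_1\cup A_3}+\delta_{A_1\cup A_4}=\delta_{A_1}+\delta_{A_2}+\delta_{A_3}+\delta_{A_4}.\tag{1}
$$
This is the balancing condition of tree space (see Gathmann et al., 2009).

Let $\theta_\tau$ be the volume of the parallelepiped spanned by the projections of the $\delta_A$, $A\in\tau$, onto $L_\emptyset^\perp$. Let $\mu$ be the measure equal to $\theta_\sigma$ times $d$-dimensional volume on each binary cone $\mathcal C_\sigma$. We use the same weights on each $T_\tau$. The operators $\nabla$ and $\Delta$ are taken within the binary cones.

The next lemma is an instance of the fact that tropical varieties are weighted minimal surfaces (Lagerberg, 2012; Berndtsson, 2018).

**Lemma 1.** *Let $\nu_1,\nu_2,\nu_3$ be the inward unit normals of the three cones at a wall, and let $\theta_1,\theta_2,\theta_3$ be their weights. Up to scaling, $\sum\theta_i\nu_i=0$ is the only linear relation among the $\nu_i$. On $\mathcal P$ and on each $T_\tau$,*
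$$
\int\langle\nabla f,\nabla\varphi\rangle\,d\mu=-\int\varphi\,\Delta f\,d\mu\tag{2}
$$
*for $f\in C^2(V)$ and compactly supported Lipschitz $\varphi$. The convex hull of $T_\tau$ is $W_\tau$.*

*Proof.* At a wall $\omega$, the vector $\theta_i\nu_i$ is $\theta_\omega$ times the projection onto $L_\omega^\perp$ of the $i$th resolving split. So (1) gives the relation. It is unique because three distinct unit vectors cannot lie on one line through the origin. When we integrate by parts on each cone, the relation cancels the boundary terms, which proves (2).

Let $\lambda$ be linear and nonnegative on $T_\tau$. Taking $f=\lambda$ and $\varphi=(1-|x|^2)_+$ in (2) gives $\int_{|x|<1}\lambda\,d\mu=0$, so $\lambda$ vanishes on $T_\tau$. The polyhedral convex cone generated by $T_\tau$ is therefore a linear space. ∎

### 2.3 Heat Kernels on Polyhedral Complexes

Sobolev spaces $H^1$ are completions of Lipschitz functions. Equations involving $\Delta$ are meant weakly, as in (2), and a function in $H^1_{\rm loc}$ is *harmonic* if $\Delta u=0$.

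**Theorem 2** (Sturm, 1996; Pivarski and Saloff-Coste, 2008). *The Dirichlet form $\frac12\int|\nabla f|^2d\mu$ defines a conservative diffusion $B$ from every point of $\mathcal P$. Its semigroup $P_t$ has a positive, symmetric, jointly continuous density $p_t(x,y)$ with respect to $\mu$. For $0<s<t$,*
$$
p_t(x,y)\le Ct^{-d/2}e^{-c|x-y|^2/t},\qquad p_s(x,y)\le p_t(x',y)\exp\Big(C\frac ts+C\frac{|x-x'|^2}{t-s}\Big).\tag{3}
$$

Sturm derives these conclusions, and the continuity of harmonic functions, from volume doubling and the scale-invariant Poincaré inequality. Pivarski and Saloff-Coste verify both hypotheses on small balls in complexes of bounded geometry that are locally connected through walls, as in (P3). Dilation extends them from small balls near the origin to all balls in $\mathcal P$. The weights change only the constants, and (P2) lets us use the ambient distance. The same results hold in BHV space.

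## 3 The Palm Normal Distribution

### 3.1 Definition and Exact Properties

**Definition 3.** For $m\in\mathcal P$, the *palm normal distribution* $\mathcal N_{\mathcal P}(m,\Sigma)$ is the law of $B_1$ given $B_0=m$.

Replacing $\Sigma$ by $t\Sigma$ multiplies $\Delta$ by $t$, so $B_t\sim\mathcal N_{\mathcal P}(m,t\Sigma)$. Expectations and martingales are always taken in the vector space $V$.

**Proposition 4.** *The process $B$ is a martingale with covariation $\Pi(B_t)\,dt$. If $Y\sim\mathcal N_{\mathcal P}(m,\Sigma)$, then:*

(a) $\mathbb EY=m$, $\ \mathbb E|Y-m|^2=d$, *and* $\mathbb Ee^{\langle v,Y-m\rangle}\le e^{|v|^2/2}$ *for all* $v\in V$;

(b) $\operatorname{dist}(Y,L_\emptyset)^2$ *is $\chi^2_{N-3}$ with noncentrality* $\operatorname{dist}(m,L_\emptyset)^2$;

(c) $p_t(0,y)=c_0\,t^{-d/2}e^{-|y|^2/2t}$ *for a constant* $c_0$.

*Proof.* By (2), each $f\in C_c^\infty(V)$ lies in the domain of the generator $\frac12\Delta$. So $P_tf-f=\frac12\int_0^tP_s\Delta f\,ds$ almost everywhere, and everywhere by continuity. Hence $f(B_t)-\frac12\int_0^t\Delta f(B_s)\,ds$ is a martingale. Taking $f$ linear or quadratic on large balls shows that $B$ is a local martingale with the stated covariation. As $\Pi$ is a projection of rank $d$, the process $B$ is a martingale and (a) follows.

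Now let $X$ be any continuous martingale in $\mathcal P$ that is binary at almost all times and has covariation $\Pi(X_t)\,dt$. Let $\tau$ have codimension $q$, and put $R=\operatorname{dist}(X,L_\tau)^2$. While the topology of $X_t$ contains $\tau$, Itô's formula gives
$$
dR_t=2\sqrt{R_t}\,d\beta_t+q\,dt\tag{4}
$$
for a real Brownian motion $\beta$. This is the squared Bessel equation of dimension $q$ (Revuz and Yor, 1999, Chapter XI). Taking $\tau=\emptyset$ proves (b).

The function $g_t(y)=t^{-d/2}e^{-|y|^2/2t}$ solves the heat equation on each binary cone. By (2), it solves it on $\mathcal P$, so $P_tg_s=g_{t+s}$. The measures $g_s\mu$ have constant mass and concentrate at $0$ as $s\to0$. This proves (c). ∎

**Example 5.** Let $\Sigma$ be the identity. In edge length coordinates, $\mathcal N_{\mathcal P}(0,\Sigma)$ has density proportional to $\theta_\sigma^2e^{-|y|^2/2}$ on $\mathcal C_\sigma$, and
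$$
\theta_\sigma^2\ \propto\ \prod_{A\in\sigma}|A|\,(N-|A|).
$$
To see this, take a wall and put $a_i=|A_i|$. The plane of the $\nu_i$ consists of vectors that are constant on the six blocks $A_i\times A_j$ and zero elsewhere. Complementary blocks have equal totals $t_1,t_2,t_3$, with $\sum t_i=0$. The squared norm is $\sum w_it_i^2$, where $w_1=1/(a_1a_2)+1/(a_3a_4)$ and similarly for $w_2,w_3$. The projection of $\delta_{A_1\cup A_2}$ onto this plane therefore has squared length $4(w_2+w_3)/(w_1w_2+w_1w_3+w_2w_3)$. This is $(a_1+a_2)(a_3+a_4)$ times a factor common to the three resolutions, and (P3) gives the formula.

### 3.2 A Characterization by Maximal Variance

**Lemma 6.** *Near a point of $\mathcal P\setminus S$, a harmonic function $u$ is the restriction of a smooth function on $V$. Likewise, a solution of the heat equation is the restriction of a smooth function on $\mathbb R\times V$. Near an interior point $y$ of a wall, $\sum_i\theta_i|\nabla u|^2(y+r\nu_i)$ extends to a smooth even function of $r$.*

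*Proof.* Only walls need an argument, and we suppress the time variable. Put
$$
u_i(y,r)=u(y+r\nu_i),\qquad e=\frac{\sum\theta_iu_i}{\sum\theta_i},\qquad o_i=u_i-e .
$$
Test functions that agree on the three cones show that $e$ solves the equation with Neumann boundary condition. Each $o_i$ solves it with zero boundary values. The even extension of $e$ and the odd extensions of the $o_i$ are therefore Euclidean solutions, hence smooth.

By the theorem of Whitney (1943), $e=E(y,r^2)$ and $o_i=rO_i(y,r^2)$ with $E$ and $O_i$ smooth. Since $\sum\theta_iO_i=0$, Lemma 1 gives a smooth vector function $O$ with $\langle O,\nu_i\rangle=O_i$. The desired extension is
$$
u(y+z)=E(y,|z|^2)+\langle O(y,|z|^2),z\rangle,
$$
where $z$ is orthogonal to the wall. Finally, $\sum\theta_i|\nabla u_i|^2=\sum\theta_i(|\nabla e|^2+|\nabla o_i|^2)$, which is even in $r$. ∎

The following is a version of Lévy's characterization of Brownian motion. For rays joined at a point, a martingale characterization is due to Barlow et al. (1989).

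**Theorem 7.** *Let $(X_t)_{0\le t\le1}$ be a continuous square-integrable martingale with values in $\mathcal P$ and $X_0=m$. Suppose that $\langle v,X_t\rangle^2-|v|^2t$ is a supermartingale for every $v\in V$. Then $\mathbb E|X_1-m|^2\le d$, with equality if and only if $X$ has the law of $B$ started at $m$.*

*Proof.* The hypothesis says that $X$ has covariation $a_t\,dt$ with $0\preceq a_t\preceq\mathrm{Id}$. A continuous real martingale accumulates no quadratic variation on its zero set, by the occupation times formula. Apply this to $\langle v,X\rangle$ for $v$ in a basis of $L_\tau^\perp$. It follows that, almost surely, $a_t$ has range in $L_\tau$ for almost every $t$ with $X_t\in\mathcal C_\tau$. Hence $\operatorname{tr}a_t\le d$, which proves the inequality. Proposition 4 shows that $B$ attains it.

Suppose equality holds. Then $X_t$ is binary and $a_t=\Pi(X_t)$ for almost every $t$.

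We claim that $X$ never enters $S$ from its complement. Suppose it does so at a tree of topology $\tau$. By continuity, the topology of $X$ contains $\tau$ from some earlier rational time, at which $X\notin S$, until the entrance time. On this interval the process $R$ of (4) passes from a positive value to zero. This has probability zero, since a squared Bessel process of dimension $q\ge2$ does not hit zero.

Fix $t\le1$ and $f\in C_c(\mathcal P)$. For almost every $s_0<t$ we have $X_{s_0}\notin S$ almost surely, so $X$ avoids $S$ after $s_0$. By Lemma 6, Itô's formula in $V$ applies to $P_{t-s}f(X_s)$ for $s_0\le s<t$. Its drift vanishes because $a_s=\Pi(X_s)$. This bounded local martingale is a martingale, so
$$
\mathbb E[f(X_t)\mid\mathcal F_{s_0}]=P_{t-s_0}f(X_{s_0}).
$$
Limits from the right extend the identity to every $s_0\in[0,t)$, by continuity of $X$ and of the kernel. Thus $X$ is Markov with semigroup $P_t$, whether or not $m\in S$. ∎

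### 3.3 The Central Limit Theorem

**Theorem 8** (Central Limit Theorem). *For each $k$, let $(X_{k,j})_{0\le j\le k}$ be a square-integrable martingale with values in $\mathcal P$ and $X_{k,0}=m$. Let $D_{k,j}$ be its increments and $\Gamma_{k,j}$ their conditional covariances. Assume that, as $k\to\infty$:*

(i) $\sum_j\mathbb E\big[|D_{k,j}|^2;\ |D_{k,j}|>\eta\big]\to0$ *for every* $\eta>0$;

(ii) $\Gamma_{k,j}\preceq(k^{-1}+\varepsilon_{k,j})\Sigma$, *where the $\varepsilon_{k,j}\ge0$ are predictable and* $\sum_j\mathbb E\varepsilon_{k,j}\to0$.

*Then $\limsup_k\mathbb E|X_{k,k}-m|^2\le2N-4$, and the following are equivalent:*

(a) $\mathbb E|X_{k,k}-m|^2\to2N-4$;

(b) $X_{k,k}$ *converges in distribution to* $\mathcal N_{\mathcal P}(m,\Sigma)$;

(c) $(X_{k,\lfloor kt\rfloor})_{0\le t\le1}$ *converges in distribution to $B$ in Skorokhod space.*

*Proof.* Choose $\eta_k\to0$ such that $\pi_k=\mathbb P(\sum_j\varepsilon_{k,j}>\eta_k)\to0$. Stop the martingale just before the partial sums of the $\varepsilon_{k,j}$ exceed $\eta_k$. The discarded martingale has second moment at most $(\dim V)(\pi_k+\sum_j\mathbb E\varepsilon_{k,j})$, which tends to zero. By Doob's inequality, we may therefore assume $\sum_j\varepsilon_{k,j}\le\eta_k$.

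The predictable covariation over any time interval $[s,t]$ is now at most $(t-s+k^{-1}+\eta_k)\Sigma$. Aldous's criterion gives tightness, and (i) shows that every limit is continuous.

Split each increment according to whether its norm exceeds $1$, and recenter both parts. One resulting martingale has bounded increments and bounded predictable variation, so it is bounded in $L^4$ by the Burkholder–Rosenthal inequality. The other tends to zero in $L^2$ by (i). Hence the variables $|X_{k,j}|^2$ are uniformly integrable.

Since $\mathcal P$ is closed, every subsequential limit satisfies the hypotheses of Theorem 7, and second moments converge along the subsequence. This proves the bound and (a)$\Rightarrow$(c). Clearly (c)$\Rightarrow$(b), and uniform integrability gives (b)$\Rightarrow$(a). ∎

### 3.4 Sums of Independent Perturbations

Adding noise to the edges of a tree may produce a negative edge length. To form sums, we need a way back into tree space.

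**Definition 9.** An *unbiased rounding* assigns, measurably, to each binary $\sigma$ and $z\in L_\sigma$ a random tree $\mathsf R(z)\in\mathcal P$ with
$$
\mathbb E\,\mathsf R(z)=z,\qquad|\mathsf R(z)-z|\le C\operatorname{dist}(z,\mathcal C_\sigma).
$$

Suppose that only the internal edge $A_1\cup A_2$ is negative, with length $-a$, and that the adjacent internal edges have length at least $a$. Then we may toss a fair coin between the points $z\pm a(\delta_{A_1\cup A_3}-\delta_{A_1\cup A_4})$. By (1), these are trees obtained by the two nearest neighbor interchanges.

Unbiased roundings exist on all of $L_\sigma$. Let $-a<0$ be the least internal edge length of $z$, and fix a large constant $M$. For some $b\in\{a,Ma,\dots,M^Na\}$, no internal edge length lies in $(b,Mb]$. Write $z=y+w$, where the tree $y$ retains only the internal edges longer than $Mb$, and let $\tau$ be its topology. By Lemma 1, $w$ is the mean of a random $w'\in T_\tau$ with $|w'|\le Cb$, where $C$ does not depend on $M$. By (P1), $\mathsf R(z)=y+w'$ is a tree when $M$ is large.

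**Theorem 10.** *Let $\xi_1,\xi_2,\dots$ be i.i.d. in $V$ with mean zero and covariance $\Sigma$. Fix any $m\in\mathcal P$ and any unbiased rounding. Put $X_{k,0}=m$ and*
$$
X_{k,j}=\mathsf R\big(X_{k,j-1}+k^{-1/2}\,\Pi_\sigma\xi_j\big),
$$
*where $\sigma$ is a binary topology, determined by the past, with $X_{k,j-1}\in\mathcal C_\sigma$, and each rounding uses fresh randomness. Then $X_{k,k}$ converges in distribution to $\mathcal N_{\mathcal P}(m,\Sigma)$.*

*Proof.* The walk is a martingale with $|D_{k,j}|\le Ck^{-1/2}|\xi_j|$, so (i) of Theorem 8 holds. In orthonormal coordinates, (ii) and (a) will both follow from
$$
\sum_j\mathbb E\|\Gamma_{k,j}-k^{-1}\Pi_\sigma\|\to0.\tag{5}
$$
Every term is $O(1/k)$. Fix $\eta>0$. If the current tree is farther than $\eta$ from $L_\tau$ for all nonbinary $\tau$, rounding has an effect only when $|\xi_j|>\eta\sqrt k$. Such steps contribute $o(1)$ to (5).

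To count the other steps, fix a nonbinary $\tau$ and let $F(x)=(\eta^2+\operatorname{dist}(x,L_\tau)^2)^{1/2}$. This function is convex and $1$-Lipschitz. Within distance $2\eta$ of $L_\tau$, its Hessian is at least $(c/\eta)(\mathrm{Id}-\Pi_\tau)$. Also $\operatorname{tr}[(\mathrm{Id}-\Pi_\tau)\Pi_\sigma]\ge1$, and rounding cannot decrease the mean of $F$.

Thus every step has nonnegative conditional drift in $F$. For large $k$, a step from within distance $\eta$ of $L_\tau$ has drift at least $c/(\eta k)$. The total expected drift is at most $\mathbb E|X_{k,k}-m|\le C$, so the expected number of these steps is at most $C\eta k$. They contribute at most $C\eta$ to (5), and $\eta$ was arbitrary. ∎

## 4 Likelihood Inference in Palm Tree Space

We now study the likelihood $m\mapsto p_1(m,y)$. By Lemma 6, it is smooth away from $S$. Its behavior on $S$ depends on the harmonic functions of the tangent cones.

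### 4.1 Harmonic Functions Near Unresolved Trees

We recall separation of variables. Consider $T_\tau$, or its cross-section $T_\tau\cap L_\tau^\perp$, and suppose this cone has dimension $q\ge2$. Its *link* is its intersection with the unit sphere. By Rellich's theorem on each cell, the weighted Laplacian of the link has an eigenbasis $\phi_j$ with eigenvalues $\lambda_j$. By (P3), only the constants have eigenvalue zero.

The functions $r^{\alpha_j}\phi_j$, where $\alpha_j\ge0$ and $\alpha_j(\alpha_j+q-2)=\lambda_j$, are harmonic. Every harmonic function in $H^1$ of the unit ball is an $H^1$-convergent series in them, since finite energy excludes the other solution of the radial equation. The terms are orthogonal for the Dirichlet norm $\|\nabla\cdot\|_{L^2}$.

Call $\tau$ *tame* if every harmonic function on $T_\tau$ that is homogeneous of degree $\alpha\in(0,1]$ is the restriction of a linear function on $V$. In particular, such a function vanishes if $\alpha<1$.

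That link spectra govern Hölder regularity is known (Daskalopoulos and Mese, 2010; Akutagawa et al., 2015). The next lemma uses the same approach to obtain differentiability. Write $\mathbb B(x,r)=\{z\in\mathcal P:|z-x|<r\}$.

**Lemma 11.** *Let $\Omega\subset\mathcal P$ be a bounded open set all of whose points have tame topologies. Let $u\in H^1(\Omega)$ satisfy $\Delta u=g$ with $g$ bounded. For compact $K\subset\Omega$,*
$$
\|\nabla u\|_{L^\infty(K)}\le C_{K,\Omega}\big(\|u\|_{L^2(\Omega)}+\|g\|_\infty\big).
$$
*Moreover, $u$ is locally Lipschitz. At every $y\in\Omega$ there is a linear function $\lambda$ on $V$ with $u(y+h)=u(y)+\lambda(h)+o(|h|)$ for $y+h\in\mathcal P$.*

*Proof.* Put $\mathcal E(y,r)^2=r^{-d}\int_{\mathbb B(y,r)}|\nabla u|^2d\mu$. First suppose that $\mathbb B(y,R)\subset\Omega$ coincides with a ball in the tangent cone at $y$. Let $\mathcal H$ be $H^1$ of the unit ball of that cone, modulo constants, with the Dirichlet norm.

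For $v\in\mathcal H$, let $\bar v$ be its orthogonal projection onto the harmonic functions, and put $Jv(z)=2\bar v(z/2)$. The operator $J$ multiplies a harmonic function of degree $\alpha$ by $2^{1-\alpha}$. By tameness, $J$ is a contraction, and its powers converge strongly to the projection onto linear functions.

Set $r_j=2^{-j}R$ and $u_j(z)=u(y+r_jz)/r_j$. The function $u_j-\bar u_j$ has zero boundary values, and its Laplacian is bounded by $r_j\|g\|_\infty$. Testing its equation against itself gives
$$
\|u_{j+1}-Ju_j\|\le C\|u_j-\bar u_j\|\le Cr_j\|g\|_\infty .
$$
These errors are summable. Hence $u_j$ converges in $\mathcal H$ to a linear function, and
$$
\mathcal E(y,r)\le C\big(\mathcal E(y,R)+R\|g\|_\infty\big)\qquad(0<r\le R).\tag{6}
$$

We next make this bound uniform on $K$. Fix $\rho\le1$ with $2\rho<\operatorname{dist}(K,\mathcal P\setminus\Omega)$. Let $x\in K$ have internal edge lengths $\ell_1\le\dots\le\ell_s$, and put $\ell_0=0$ and $\ell_{s+1}=\infty$. Obtain $y_i$ from $x$ by contracting the $i$ shortest internal edges. For a constant $M>1$ we have $|x-y_i|\le M\ell_i$, and by (P1), $\mathcal P$ is conical about $y_i$ up to radius $\ell_{i+1}/M$.

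Suppose $r<R\le\rho$ both lie in $[M\ell_i,\ell_{i+1}/M]$. Then
$$
\mathcal E(x,r)\le C\big(\mathcal E(x,R)+\|g\|_\infty\big).\tag{7}
$$
This is immediate if $R<4r$. Otherwise it follows from (6) and the inclusions $\mathbb B(x,r)\subset\mathbb B(y_i,2r)\subset\mathbb B(y_i,R/2)\subset\mathbb B(x,R)$. The remaining radii lie in the intervals $[\ell_i/M,M\ell_i]$, on which (7) holds because $R/r\le M^2$. At most $2N$ applications of (7) lead from any $r$ to $\rho$. Caccioppoli's inequality bounds $\mathcal E(x,\rho)$, and Lebesgue differentiation gives the gradient estimate.

So $u$ is locally Lipschitz on each cone. Its traces agree on walls, hence on all faces by (P3), and $u$ is locally Lipschitz by (P2). The functions $u_j-u_j(0)$ are then uniformly Lipschitz for large $j$. Their convergence to a linear function is therefore uniform, which is the last assertion. ∎

The proof of the next theorem combines a Bochner argument, as used on complexes by Daskalopoulos and Mese (2008), with a signature computation in codimension two. That computation is an instance of the Hodge index theorem. Ross (2023) makes an analogous reduction to codimension two for piecewise linear functions, and the quadratic form on spherical graphs appears in Shenfeld and van Handel (2022).

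**Theorem 12** (Liouville Theorem). *For every $N\ge4$ and every positive definite $\Sigma$, all topologies are tame.*

*Proof.* We use induction on the codimension $q$ of $\tau$. Let $u$ be harmonic on $T_\tau$ and homogeneous of degree $\alpha\in(0,1]$.

Translation by $v\in L_\tau$ preserves $T_\tau$ and $\mu$. By difference quotients and Caccioppoli's inequality, $\partial_vu$ is harmonic. It is homogeneous of degree $\alpha-1\le0$, so it is constant, and it is zero if $\alpha<1$. After subtracting a linear function, we may regard $u$ as a harmonic function on the $q$-dimensional cone $T=T_\tau\cap L_\tau^\perp$. This settles $q=0$.

Assume that $u\ne0$. We first show that $\alpha=1$ and that $u$ is linear on each cone. For $q=1$ this is clear, since $T$ consists of three rays.

*Codimension two.* The link of $T$ is a graph. Its vertices are the splits $A$ that can be added to $\tau$, and its edges are the compatible pairs. It is $K_{3,3}$ if $\tau$ has two vertices of degree four, and the Petersen graph if $\tau$ has one vertex of degree five. Put $v_A=\delta_A-\Pi_\tau\delta_A$. Identity (1) at the wall $\tau\cup\{A\}$ gives
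$$
\sum_{A'\sim A}v_{A'}=\kappa\,v_A,\tag{8}
$$
with $\kappa=0$ for $K_{3,3}$ and $\kappa=1$ for the Petersen graph. An arc $AA'$ has length $\gamma\in(0,\pi)$, the angle between $v_A$ and $v_{A'}$. Its weight is $\theta_\tau|v_A||v_{A'}|\sin\gamma$.

Consider the weighted form $Q(\phi)=\int(\phi^2-\phi'^2)$ on the link. Write $\phi=\phi_0+\phi_1$, where $\phi_0$ vanishes at the vertices and $\phi_1''+\phi_1=0$ on each arc. Integration by parts shows that the summands are $Q$-orthogonal. Wirtinger's inequality gives $Q(\phi_0)\le0$. On an arc with endpoint values $a$ and $b$,
$$
\int_0^\gamma(\phi_1^2-\phi_1'^2)=\frac{2ab-(a^2+b^2)\cos\gamma}{\sin\gamma}.
$$
Put $z_A=|v_A|\phi(A)$ and let $\mathsf A$ be the adjacency matrix. Summing over arcs and using (8),
$$
\frac{Q(\phi_1)}{\theta_\tau}=z^\top\mathsf Az-\sum_A\frac{z_A^2}{|v_A|^2}\Big\langle v_A,\sum_{A'\sim A}v_{A'}\Big\rangle=z^\top(\mathsf A-\kappa\,\mathrm{Id})z .
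$$
The matrix on the right does not depend on $\Sigma$. The adjacency eigenvalues are $3,0,-3$ for $K_{3,3}$ and $3,1,-2$ for the Petersen graph, and $3$ is simple in both. So $Q$ is not positive definite on any two-dimensional space.

The restriction of $u$ to the link is an eigenfunction with eigenvalue $\alpha^2$. If $\alpha<1$, it would span such a space together with the constants. Hence $\alpha=1$. The equation $\phi''+\phi=0$ then says that $u$ is linear on each cone.

*Codimension at least three.* Up to translation along $L_\tau$, a point of $T_\tau\setminus L_\tau$ has a neighborhood in $\mathcal P$ whose topologies strictly contain $\tau$. By induction and Lemma 11, $\nabla u$ is locally bounded on $T\setminus\{0\}$.

On each maximal cone, $\frac12\Delta|\nabla u|^2=|\nabla^2u|^2$. Integrating by parts gives
$$
\int\varphi\,|\nabla^2u|^2\,d\mu=-\int\nabla^2u(\nabla u,\nabla\varphi)\,d\mu\tag{9}
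$$
for Lipschitz $\varphi$ with compact support disjoint from the cones of codimension two. The wall terms vanish by the last assertion of Lemma 6.

On bounded sets, the $\varepsilon$-neighborhood of the excluded cones has measure $O(\varepsilon^2)$. So there are logarithmic cutoffs $0\le\chi_j\le1$ vanishing near them, with $\chi_j\to1$ almost everywhere and $\nabla\chi_j\to0$ in $L^2_{\rm loc}$. Let $\psi$ be Lipschitz with compact support in $T\setminus\{0\}$. Taking $\varphi=(\psi\chi_j)^2$ in (9) gives
$$
\int(\psi\chi_j)^2|\nabla^2u|^2\,d\mu\le4\int|\nabla u|^2|\nabla(\psi\chi_j)|^2\,d\mu .
$$
Hence $\nabla^2u\in L^2_{\rm loc}(T\setminus\{0\})$. Taking $\varphi=\psi\chi_j$ and letting $j\to\infty$ then proves (9) for $\varphi=\psi$.

Let $H$ and $G>0$ be the integrals of $|\nabla^2u|^2$ and $|\nabla u|^2$ over the link. Euler's identity $(\nabla^2u)x=(\alpha-1)\nabla u$ gives $H\ge(\alpha-1)^2G$. For radial $\psi$, it also turns (9) into
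$$
H\int\psi(r)\,r^{2\alpha+q-5}\,dr=-(\alpha-1)\,G\int\psi'(r)\,r^{2\alpha+q-4}\,dr .
$$
Therefore $H=(\alpha-1)(2\alpha+q-4)G$, and so $(\alpha-1)(\alpha+q-3)\ge0$. Since $q\ge3$ and $0<\alpha\le1$, we get $\alpha=1$ and $H=0$. Again $u$ is linear on each cone.

*Global linearity.* By Lemma 6, $u$ agrees with a single linear function on the three cones at any wall of $T_\tau$. Its values at the split vectors thus satisfy (1). Recall that $u$ now vanishes on $L_\tau$.

Fix a vertex $w$ of $\tau$ of degree $s\ge4$, whose branches have leaf sets $A_1,\dots,A_s$. For $I\subseteq[s]$, let $b(I)$ be the value of $u$ at the split vector of $\bigcup_{i\in I}A_i$, with $b(\emptyset)=b([s])=0$. Then $b(I)=b(I^c)$, and $b$ vanishes on singletons. For disjoint nonempty $I_1,I_2,I_3$,
$$
b(I_1\cup I_2\cup I_3)=\sum_{i<j}b(I_i\cup I_j)-\sum_ib(I_i).
$$
This is (1) if the union is proper, and it follows from $b(I)=b(I^c)$ otherwise.

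By induction on $|I|$, we get $b(I)=\sum_{\{i,j\}\subseteq I}b_{ij}$, where $b_{ij}=b(\{i,j\})$. In particular, $\sum_{j\ne i}b_{ij}=b([s])-b([s]\setminus\{i\})=0$. Choose a leaf $l_i\in A_i$ for each $i$, and define
$$
\lambda_w(x)=-\tfrac12\sum_{i<j}b_{ij}\,x_{l_il_j}.
$$
This function vanishes at $\mathbf 1$, so it is linear on $V$. It satisfies $\lambda_w(\delta_A)=b(\{i:l_i\in A\})$, and so it agrees with $u$ at the splits that resolve $w$. Every other split compatible with $\tau$ has one side within a single $A_i$, and $\lambda_w$ vanishes there. Hence $u=\sum_w\lambda_w$ on $T_\tau$. ∎

### 4.2 Regularity of the Palm Normal Family

From now on $\Sigma$ is known, and we write $p=p_1$.

**Theorem 13.** *Let $m\in\mathcal P$ be any tree, with topology $\tau$. There is a score function $s_m:\mathcal P\to W_\tau$ such that*
$$
\int\Big(\sqrt{p(m+h,y)}-\sqrt{p(m,y)}-\tfrac12\langle s_m(y),h\rangle\sqrt{p(m,y)}\Big)^2d\mu(y)=o(|h|^2)
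$$
*as $h\to0$ with $m+h\in\mathcal P$. Under $Y\sim\mathcal N_{\mathcal P}(m,\Sigma)$, the score has mean zero and finite moments of all orders. The Fisher information $I_m(h,h)=\mathbb E\langle s_m(Y),h\rangle^2$ satisfies $I_m(h,h)\ge|h|^2$ on $W_\tau$.*

*Proof.* Let $x$ range over a large ball and fix a small $\eta>0$. For $|t-1|\le\eta$, (3) gives
$$
c\,p_{1-2\eta}(0,y)\le p_t(x,y)\le C\,p_{1+2\eta}(0,y).\tag{10}
$$
Both bounds are explicit by Proposition 4(c).

Apply the spectral theorem to $p_t(x,y)=\langle P_{t-1/2}\,p_{1/4}(x,\cdot),p_{1/4}(y,\cdot)\rangle_{L^2(\mu)}$. It shows that each derivative $\partial_t^jp_t(x,y)$ is uniformly bounded for these $t$. The Landau–Kolmogorov inequality on an interval, $\|f'\|_\infty\le C(\|f\|_\infty+\|f\|_\infty^{1-1/j}\|f^{(j)}\|_\infty^{1/j})$, now yields
$$
|\partial_tp_t(x,y)|\le C\,p_{1+2\eta}(0,y)^{1-1/j}.
$$

By Theorem 12, Lemma 11 applies to $u=p(\cdot,y)$, for which $\Delta u=2\partial_tp_t|_{t=1}$. Divide its gradient estimate by the lower bound in (10), take $\eta$ small and $j$ large, and use (P2). For every $\varepsilon>0$, uniformly for $x,x'$ in a bounded set,
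$$
\Big|\log\frac{p(x,y)}{p(x',y)}\Big|\le C_\varepsilon e^{\varepsilon|y|^2}|x-x'|,\qquad\frac{p(x,y)}{p(x',y)}\le C_\varepsilon e^{\varepsilon|y|^2}.\tag{11}
$$

Lemma 11 also gives a unique $s_m(y)\in W_\tau$ with
$$
\log p(m+h,y)=\log p(m,y)+\langle s_m(y),h\rangle+o(|h|).
$$
It is measurable, being determined by limits of difference quotients. By (10), $\mathbb Ee^{a|Y|^2}<\infty$ for $a<1/2$. So (11) and dominated convergence give the stated expansion and the moment bounds.

They also allow us to differentiate the identities $\int p(x,y)\,d\mu(y)=1$ and $\int y\,p(x,y)\,d\mu(y)=x$ at $x=m$. This gives $\mathbb Es_m(Y)=0$ and
$$
\mathbb E[(Y-m)\langle s_m(Y),h\rangle]=h,
$$
first for $h\in T_\tau$ and then, by linearity, for $h\in W_\tau$. By Cauchy–Schwarz and Proposition 4(a), $|h|^4\le|h|^2I_m(h,h)$. ∎

### 4.3 Maximum Likelihood Estimation

Theorem 13 places tree estimation in the classical setting of a regular model whose parameter set is locally a cone (Chernoff, 1954; Drton, 2009). Since the model is defined only on $\mathcal P$, we give the limiting argument directly.

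**Theorem 14.** *Let $Y_1,\dots,Y_k$ be independent with law $\mathcal N_{\mathcal P}(m,\Sigma)$, where $m$ has topology $\tau$. Let $\hat m_k$ be a measurable maximizer of the likelihood over a fixed compact neighborhood of $m$ in $\mathcal P$. Let $Z$ be a standard Gaussian vector in $W_\tau$ for the inner product $I_m$. Then*
$$
\sqrt k\,(\hat m_k-m)\ \Longrightarrow\ \hat h=\operatorname*{arg\,min}_{h\in T_\tau}I_m(Z-h,Z-h),
$$
*and twice the log-likelihood ratio of $\hat m_k$ against $m$ converges in distribution to $I_m(\hat h,\hat h)$. The tree $\hat m_k$ is binary with probability tending to one. Each binary topology containing $\tau$ has positive limiting probability.*

*Proof.* Put $\zeta_h=\log(p(m+h,\cdot)/p(m,\cdot))$ and $\Lambda_k(h)=\sum_i\zeta_{h/\sqrt k}(Y_i)$. By (11) and dominated convergence, $\zeta_h=\langle s_m,h\rangle+o(|h|)$ in $L^2$, and
$$
-\mathbb E\zeta_h=\mathbb E(e^{\zeta_h}-1-\zeta_h)=\tfrac12I_m(h,h)+o(|h|^2).
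$$
So the finite-dimensional distributions of $\Lambda_k$ converge to those of $\Lambda(h)=I_m(Z,h)-\frac12I_m(h,h)$. The means converge uniformly on bounded sets.

For all $m+h\in\mathcal P$ and $v\in V$, Jensen's inequality and Proposition 4(a) give
$$
-\mathbb E\zeta_h\ge\langle v,m\rangle-\log\mathbb E_{m+h}e^{\langle v,Y\rangle}\ge-\langle v,h\rangle-\tfrac12|v|^2.
$$
Taking $v=-h$ shows that $\mathbb E\Lambda_k(h)\le-\frac12|h|^2$.

Let $\bar\Lambda_k=\Lambda_k-\mathbb E\Lambda_k$ and fix $a>\dim V$. By (11) and the Marcinkiewicz–Zygmund inequality, $\|\bar\Lambda_k(h)-\bar\Lambda_k(h')\|_{L^a}\le C|h-h'|$ on the rescaled parameter set. Chaining (van der Vaart and Wellner, 1996, Theorem 2.2.4) gives asymptotic equicontinuity on bounded sets, and
$$
\Big\|\sup_{|h|\le R}|\bar\Lambda_k(h)|\Big\|_{L^a}\le CR .
$$
Since $\Lambda_k(0)=0$, its maximizer has norm in $[R,2R]$ with probability at most $CR^{-a}$. Summing over dyadic $R$ proves tightness.

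Almost every point of a Euclidean space has a unique nearest point in a given closed set. So $\hat h$ is almost surely the unique maximizer of $\Lambda$. The maximizers and maxima of $\Lambda_k$ therefore converge in distribution to those of $\Lambda$. As $T_\tau$ is a cone, $2\Lambda(\hat h)=I_m(\hat h,\hat h)$.

Suppose that $\hat h$ lies in the relative interior of $L_\tau+\mathcal C_\omega$ for a nonbinary $\omega\supseteq\tau$. Optimality gives $I_m(Z-\hat h,\cdot)\le0$ on $T_\omega$. By Lemma 1, this functional vanishes on $W_\omega$. Thus $Z\in L_\omega+W_\omega^\perp$, where the complement is taken in $W_\tau$ for $I_m$. This subspace is proper because $W_\omega\ne L_\omega$, so the event has probability zero. Conversely, $\hat h$ lies in a given maximal cone whenever $Z$ is close enough to an interior point of that cone. The portmanteau theorem gives the last two assertions. ∎

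### 4.4 Statistical Comparison with BHV Space

Let $Q_x$ be the law at time $1$ of Brownian motion started at $x$ in the BHV space of unrooted trees, with external edges omitted and all orthants weighted equally. The origin is the star tree.

**Proposition 15.** *For $N\ge5$ there are $0<\alpha<\min(1,3/\sqrt N)$, a tree $x$, and $c>0$ such that the Hellinger distance between $Q_0$ and $Q_{\varepsilon x}$ is at least $c\,\varepsilon^\alpha$ for $0<\varepsilon\le1$. In particular, this family is not differentiable in quadratic mean at the star tree.*

*Proof.* Put $q=N-3$. Let $u\ne0$ be a homogeneous harmonic function of least positive degree $\alpha$. Then $\lambda_1=\alpha(\alpha+q-2)$ is the first nonzero eigenvalue of the link. Since $u$ is harmonic with polynomial growth, the Gaussian bound in (3) gives $\int u\,dQ_x=u(x)$. It also bounds $\int u^2\,dQ_x$ locally uniformly in $x$. If $u(x)\ne0$, Cauchy–Schwarz now gives the Hellinger bound. It remains to bound $\alpha$.

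Let $f=w_{12}-w_{13}$, where $w_{ij}$ is the total length of the internal edges between leaves $i$ and $j$. By symmetry, $f$ has mean zero on the link. Choose a uniform binary topology with independent standard half-normal edge lengths, and put $\rho=\mathbb E|\nabla f|^2/\mathbb Ef^2$. In polar coordinates, the Rayleigh quotient of $f$ on the link is $q\rho-1$. Hence
$$
\lambda_1\le q\rho-1\le\rho(\rho+q-2),
$$
and $\alpha\le\rho$.

Let $a_i$ count the internal edges between leaf $i$ and the median of leaves $1,2,3$, and let $M=a_1+a_2+a_3$. Generate the topology by attaching the other leaves successively to uniform edges. Given $M$, the $a_i$ follow a Pólya urn started with one ball of each color. Thus
$$
\mathbb E[a_i\mid M]=\frac M3,\qquad\mathbb E[a_i(a_i-1)\mid M]=2\,\mathbb E[a_2a_3\mid M]=\frac{M(M-1)}6 .
$$
An edge length has mean $\sqrt{2/\pi}$ and second moment $1$. So $\mathbb E|\nabla f|^2=\frac23\mathbb EM$ and $\mathbb Ef^2=\frac23\mathbb EM+\frac1{3\pi}\mathbb E[M(M-1)]$. It follows that
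$$
\frac1\rho=1+\frac{\mathbb E[M(M-1)]}{2\pi\,\mathbb EM}\ge1+\frac{\mathbb EM-1}{2\pi}.
$$
Finally, $\mathbb EM+3=3\prod_{j=3}^{N-1}\big(1+\frac1{2j-3}\big)\ge\sqrt{6N-9}$. For $N\ge5$ this gives $\rho<1$ and $\rho\le2\pi/\sqrt{6N}<3/\sqrt N$. ∎

Table 1 summarizes the comparison. The failure in Proposition 15 persists under any bi-Lipschitz change of parameters, including the passage to pairwise distances.

| | Palm Normal | BHV Brownian Kernel |
|---|---|---|
| Weights at a wall | Balanced | Equal |
| Least positive degree of a homogeneous harmonic function | $1$ | Below $\min(1,3/\sqrt N)$ |
| Differentiable in quadratic mean | At every tree | Not at the star tree |

*Table 1: The two families for $N\ge5$.*

## 5 Discussion

We constructed a family of distributions on palm tree space that is a universal limit for martingales of maximal variance and, for known $\Sigma$, a regular location model at every tree. The tropical setting enters twice. The quotient by $\mathbb R\mathbf 1$ removes the boundary of tree space, and identity (1) yields both the martingale property and the Liouville theorem.

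### Biological and Statistical Implications

Under the palm normal model with known $\Sigma$, some inference is exact in finite samples. By Proposition 4(b), $\sum_{i=1}^k\operatorname{dist}(Y_i,L_\emptyset)^2$ is $\chi^2_{k(N-3)}$ when $m$ is a star tree, which gives an exact test of that hypothesis. Proposition 4(a) and a union bound give tropical confidence balls about the average $\bar Y$ of the distance vectors:
$$
\mathbb P\big(d_{\rm tr}(\bar Y,m)>r\big)\le n(n-1)\,e^{-kr^2/2v},
$$
where $v$ is the largest variance under $\Sigma$ of a difference of two coordinates.

By Theorem 14, a resolved estimate is not in itself evidence against a polytomy. The evidence is measured by the likelihood ratio, whose limiting distribution the theorem provides.

### Future Work

Our limit theorems fix $N$, and the likelihood theory assumes that $\Sigma$ is known. We give the density in closed form, up to a constant, only when $m$ is a star tree. For other centers, Theorem 10 provides a simulation scheme but no rate of convergence. Error bounds that are polynomial in $N$, joint estimation of $m$ and $\Sigma$, and an assessment of fit to gene tree data remain open.
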